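# Counting the Prototypes that Retain Non-Zero Importance Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gurumoorthy et al. (2017) represent a target data set by at most $m$ points of a source data set, with non-negative weights that minimize the maximum mean discrepancy. We ask how many of the $n$ source points keep a positive weight when $m$ is not limited, and answer this for the Gaussian kernel and independent samples in any fixed dimension $d$. Let $D$ be the least degree at which no non-negative weighting of the source reproduces the moments of the target. For arbitrary densities of bounded support, under a mild integrability condition, the number of survivors lies between $cD^d$ and $C(D\log n/\log(D\log n))^d$. It is therefore of order $D^d$, whatever the kernel width, once $D$ is polynomially large. It is always $O(n/\log n)$, and this is attained. For doubling distributions on any convex body we determine the order of $D$ from the largest hole in the source, and we describe where the survivors lie. Uniform data on a ball keep order $(n/\log n)^{d/(d+1)}$ prototypes when $d\ge2$, while Gaussian data keep polylogarithmically many.

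## I. Introduction

A large data set is often described by exhibiting a few examples, chosen to maximize a score under a size limit $m$. Building on Kim et al. [2], Gurumoorthy, Dhurandhar, Cecchi and Aggarwal [1] score a set of source points by how well a non-negative combination of them matches a target set in maximum mean discrepancy (MMD). Their algorithms, ProtoGreedy and ProtoDash, return the selected points together with weights that are read as measures of importance.

In that framework sparsity is imposed through $m$, and the sign constraint is there for interpretability. However, Lemma IV.4 of [1] shows that the sign constraint can itself force a weight to zero. In this paper we ask how often this happens. *If every source point is allowed, how many receive a positive weight?*

When source and target are the same set, equal weights are optimal and all $n$ points survive. For two independent samples from one distribution one might expect a similar answer, since the ideal importance weights are again constant. We show that the surviving fraction tends to zero. It is governed by a quantity that does not involve the kernel, namely the number of polynomial moments of the target that the source can reproduce exactly.

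Our contributions are as follows.

- We prove a moment law that gives the number of survivors and the best attainable MMD, with no assumption on the shape of the bounded supports or the smoothness of the densities (Theorem IV.4). Its upper bound holds for every selected set, so it covers every iteration of ProtoDash and ProtoGreedy.
- We deduce a ceiling of order $n/\log n$ and show that it is attained (Corollaries IV.5 and VI.1).
- For doubling distributions on arbitrary convex bodies, we find the exact order of the count in terms of a covering radius (Theorem IV.6). We also show that the survivors form an optimal polynomial mesh, and we estimate their weights (Theorem IV.7).
- We show that every exponent in $(0,1]$ occurs, and that Gaussian data leave only $(\log n)^{\Theta(d)}$ survivors (Section VI).

## II. Problem Statement

The source $X^{(2)}=\{y_1,\dots,y_n\}$ is an i.i.d. sample from a law $Q$ on $\mathbb R^d$. The target $X^{(1)}$ is an independent i.i.d. sample of size $n_1\ge c_0n$ from a law $P$, where $c_0>0$ is fixed. Both laws have densities. We write $\hat P$ for the empirical measure of the target and $\hat P(\varphi)=\int\varphi\,d\hat P$.

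The kernel is Gaussian with a fixed width. After rescaling the data it is $k(x,y)=e^{-|x-y|^2/2}$, with reproducing kernel Hilbert space $\mathcal K$. Put $K_{ij}=k(y_i,y_j)$ and $\mu_j=\hat P(k(\cdot,y_j))$. The objective of [1] is

$$l(w)=w^T\mu-\tfrac12w^TKw,\qquad f(L)=\max\{l(w):w\ge0,\ \operatorname{supp}w\subseteq L\}.$$

Almost surely $K$ is positive definite, so the maximizer $\zeta^{(L)}$ is unique. Define

$$\nu_L=\sum_j\zeta^{(L)}_j\delta_{y_j},\qquad g_L=\int k(x,\cdot)\,d(\hat P-\nu_L)(x),\qquad \varepsilon_L=\|g_L\|_{\mathcal K}.$$

Thus $\varepsilon_L\le1$ is the MMD achieved on $L$, and $\varepsilon_L^2+2f(L)$ does not depend on $L$. We drop the subscript when $L=[n]$, so that $\varepsilon\le\varepsilon_L$. Since $g_L(y_j)=\nabla_jl(\zeta^{(L)})$, the KKT conditions give

$$g_L=0\ \text{ on }\operatorname{supp}\nu_L,\qquad \hat P(g_L)=\varepsilon_L^2.\tag{1}$$

Our goal is to determine

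$$s=|\operatorname{supp}\zeta^{([n])}|\qquad\text{and}\qquad \bar s=\max_{L\subseteq[n]}|\operatorname{supp}\zeta^{(L)}|.$$

The number $s$ is the least $m$ with $\max_{|L|\le m}f(L)=f([n])$. The number $\bar s\ge s$ is the largest number of positive weights that any selection rule can produce.

## III. Related Work

Analyses of prototype selection and greedy MMD minimization bound the objective reached with a given budget [1, 2, 4, 5]. Without a budget, the problem is kernel mean matching [3] with only the sign constraint kept. Work on positive kernel quadrature constructs sparse rules [6] or bounds the error of positive weights on random nodes [7, 8]. For instance, Hayakawa [7] obtains error close to $1/n$ under exponential spectral decay. Sufficient sample sizes for exact positive cubature on random nodes are given in [9, 10]. We know of no published bound on the support of the MMD minimizer in our setting other than $s\le n$. Carathéodory's theorem gives nothing better, because $K$ has full rank.

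Sparsity caused by a sign constraint has been studied for non-negative least squares with a sparse ground truth [11]. The closest precedent is the theorem of Polyanskiy and Wu [12] that the univariate Gaussian mixture maximum likelihood estimator has $O(\log n)$ atoms for subgaussian data. Han, Shen and Wu [13] recently proved multivariate bounds, and Jiang [14] treated a randomly reweighted version. From [12] we take the idea of applying Jensen's formula to the KKT function. In those problems the atoms move freely and are critical points of that function. Here they are random points on its zero set, which is typically a hypersurface, and their number can be any power of $n$ up to logarithms.

Our geometric tools are the polynomial inequalities of Dai and Prymak [15]. The passage from oscillation estimates to positive cubature follows [16], with a maximal function as in [17]. We also use the ghost sample argument of [18], the linear weight correction of survey calibration [21], the classical squared-polynomial lower bound for cubature, and standard estimates for random covering radii [22]. Bandoni et al. [23] suggest that good designs for infinitely smooth kernels are governed by the geometry of the domain. Theorem IV.7 proves a statement of this kind for the surviving prototypes.

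## IV. Prototype Counting Framework

By (1), the survivors are zeros of the entire function $g$. Such a function cannot vanish at many random points unless it is extremely small on the data. We show that it is that small only when many moments can be matched exactly. This reduces the count to a question about polynomials, which we then answer geometrically.

### A. Preliminaries

Let $\Pi_N$ be the real polynomials of degree at most $N$. Let $U$ be the closed Euclidean ball of radius $R\ge1$ about $0$, and put $\|\varphi\|_U=\max_U|\varphi|$. The Lebesgue measure of $E\subset\mathbb R^d$ is $|E|$.

Constants $c,C>0$ may depend on $d,P,Q,c_0$ but not on $n$. "W.h.p." means with probability tending to one. We write $X\asymp_{\mathbb P}Y$ if for each $\eta>0$ there is $C_\eta$ such that $C_\eta^{-1}\le X/Y\le C_\eta$ with probability at least $1-\eta$ for all large $n$.

**Definition 1 (Mismatch degree).** $D\ge1$ is the least $N$ such that no non-negative measure on $X^{(2)}$ agrees with $\hat P$ on $\Pi_N$. By Farkas' lemma,

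$$D\le N\iff\text{some }\varphi\in\Pi_N\text{ has }\varphi\le0\text{ on }X^{(2)}\text{ and }\hat P(\varphi)>0.\tag{2}$$

**Definition 2 (Dubiner metric and covering radius).** For a convex body $\Omega$ and a unit vector $v$, let $z_v(x)=\max_{y\in\Omega}v\cdot(y-x)$. For $x,y\in\Omega$ put

$$\rho(x,y)=\max_{|v|=1}\left|\sqrt{z_v(x)}-\sqrt{z_v(y)}\right|,\qquad \rho_n=\max_{x\in\Omega}\min_j\rho(x,y_j).$$

We write $B(x,t)=\{y\in\Omega:\rho(x,y)\le t\}$ and $V(x,t)=Q(B(x,t))$. Given an exponent $\gamma>0$, we write $W_{x,t}(y)=(1+\rho(x,y)/t)^{-\gamma}$.

We use two assumptions.

**(A)** $P$ and $Q$ are supported in a fixed ball $U$, and the density of $Q$ is in $L^b$ for some $b>1$.

**(B)** In addition to (A), $Q$ is supported in a convex body $\Omega$, $cQ\le P\le CQ$, and $0<V(x,2t)\le CV(x,t)$ for all $x\in\Omega$ and $t>0$.

By [15, Theorem 2.3], (B) holds whenever both densities are bounded above and away from zero on a convex body and vanish outside it. We now collect the known facts that we need.

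*The Gaussian space.* With $G(x)=e^{-|x|^2/2}$, the functions $G(x)x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal K$. Let $\mathcal E$ be the class of entire functions on $\mathbb C^d$ that are real on $\mathbb R^d$ and satisfy $|u(z)|\le e^{|z|^2}$. It contains $1/G$ and, by Cauchy–Schwarz, the unit ball of $\mathcal K$. Let $u_N$ be the Taylor polynomial of $u\in\mathcal E$ of degree below $N$. Cauchy's estimate for $t\mapsto u(tx)$ on $|t|=\sqrt N/R$ gives

$$\|u-u_N\|_U\le2(e^2R^2/N)^{N/2}\qquad(N\ge4R^2).\tag{3}$$

For $\varphi=\sum c_\alpha x^\alpha\in\Pi_N$ we have $\sum|c_\alpha|r^{|\alpha|}\le C^N\max_{|x|\le r}|\varphi|$, by the univariate coefficient bound applied in each variable on an inscribed cube. Since $\alpha!\le N^{|\alpha|}$,

$$\|G\varphi\|_{\mathcal K}\le(C\sqrt N/r)^N\max_{|x|\le r}|\varphi(x)|\qquad(1\le r\le\sqrt N).\tag{4}$$

*The Remez inequality* [19]. If $E$ is a subset of positive measure of a ball $U$, then

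$$\|\varphi\|_U\le(4d|U|/|E|)^N\sup_E|\varphi|\qquad(\varphi\in\Pi_N).\tag{5}$$

*Polynomials on a convex body* [15, Theorems 2.1 and 2.2, and (3.4)]. For $\varphi\in\Pi_N$ and $x,y\in\Omega$,

$$|\varphi(x)-\varphi(y)|\le CN\rho(x,y)\max_\Omega|\varphi|.\tag{6}$$

For each $x\in\Omega$ and $N\ge1$ there is $\psi_{x,N}\in\Pi_N$ with

$$\psi_{x,N}(x)=1,\qquad0\le\psi_{x,N}(y)\le Ce^{-c\sqrt{N\rho(x,y)}}\quad(y\in\Omega).\tag{7}$$

The constants in (6) and (7) depend only on $\Omega$.

*Occupancy* [20]. For disjoint sets $E_i$, negative association gives

$$\Pr(\text{every }E_i\text{ meets }X^{(2)})\le\prod_i\big(1-(1-Q(E_i))^n\big).\tag{8}$$

In particular, among $n^\theta$ disjoint sets of mass at most $\theta\log n/(4n)$, with $\theta>0$ fixed, one contains no source point w.h.p.

### B. Theoretical Guarantees

All proofs are in the Appendix.

**Lemma IV.1 (Zeros at random points).** *Let $Q$ have a density in $L^b$ with $b>1$, and let $R\ge1$ be deterministic, possibly depending on $n$. There are constants $N_0,C$, depending only on $d$ and $Q$, such that the following holds w.h.p. For every integer $N$ with $\max(N_0,R^4)\le N\le n$, every $u\in\mathcal E$ with $\|u\|_U\ge N^{-N}$ vanishes at no more than*

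$$C\left(\frac{N\log n}{\log(N\log n)}\right)^d$$

*source points in $U$.*

**Lemma IV.2 (Holes obstruct matching).** *Let both samples lie in a convex body $\Omega$, and fix $\gamma>0$. There is $\kappa\in(0,1)$, depending only on $\Omega$, with the following property. Suppose that $x\in\Omega$, $0<t\le1$, $\rho(x,y_j)\ge t$ for all $j$, and*

$$\hat P(W_{x,t})\le A\,\hat P(B(x,\kappa t)).$$

*Then $D\le C/t$, where $C$ depends only on $\Omega,\gamma,A$.*

**Lemma IV.3 (Range of the degree).** *Under (A), w.h.p. $D\le C(n/\log n)^{1/d}$ and*

$$\hat P(\varphi^2)\ge C_1^{-M}\|\varphi\|_U^2\qquad\text{for all }1\le M\le D,\ \varphi\in\Pi_M,\tag{9}$$

*where $C_1$ is a constant.*

**Theorem IV.4 (Moment law).** *Under (A), w.h.p.*

$$cD^d\le s\le\bar s\le C\left(\frac{D\log n}{\log(D\log n)}\right)^d,\qquad (CD)^{-CD}\le\varepsilon\le(C/D)^{D/2}.$$

**Remark.** If $D\ge n^c$, then both $s$ and $\bar s$ have order $D^d$. The degree $D$ does not depend on the kernel and is unchanged by invertible affine maps of the data. In this regime, changing the kernel width or rescaling the features changes the count by a bounded factor only.

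**Corollary IV.5 (Universal ceiling).** *Under (A), w.h.p. $\bar s\le Cn/\log n$. If moreover $P(\operatorname{supp}Q)<1$, then w.h.p. $\bar s\le C(\log n/\log\log n)^d$.*

**Theorem IV.6 (Covering law).** *Under (B),*

$$D\asymp_{\mathbb P}\rho_n^{-1},\qquad s\asymp_{\mathbb P}\bar s\asymp_{\mathbb P}\rho_n^{-d},\qquad\log(1/\varepsilon)\asymp_{\mathbb P}\rho_n^{-1}\log n.$$

Thus the largest hole in the source, wherever it lies, fixes the number of prototypes used in the whole body.

**Theorem IV.7 (Location and size of the weights).** *Assume (B) and let $\eta>0$. There is $C$ such that, for large $n$, with probability at least $1-\eta$,*

$$C^{-1}V(x,t)\le\nu(B(x,t))\le CV(x,t)\qquad\text{for all }x\in\Omega,\ t\ge C\rho_n.$$

*On this event $\zeta_j^{([n])}\le C'V(y_j,\rho_n)$ for all $j$. Moreover, the set $S$ of survivors is an optimal polynomial mesh: for $N=\lfloor c/\rho_n\rfloor$ we have $|S|\le C'N^d$ and $\max_\Omega|\varphi|\le2\max_S|\varphi|$ for all $\varphi\in\Pi_N$.*

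## V. Time Complexity

If $m\ge s$, the cardinality constraint is inactive, and one convex quadratic program in $n$ variables solves the selection problem exactly. Under (A) this holds w.h.p. for all $m\ge Cn/\log n$. For Gaussian data, Theorem VI.2 shows that $m\ge(\log n)^{3d}$ suffices.

A gradient entry in ProtoDash involves only the positive weights. Its total search cost over $m$ iterations, bounded by $O(m^2n)$ in [1], is therefore $O(mn\min(m,\bar s))$. We do not bound the number of iterations that ProtoDash needs to reach $f([n])$, since it may select points whose weights later return to zero.

## VI. Examples

We evaluate the count for two families of distributions. Both results are proved, and we report no numerical experiments.

### A. Data on a ball

**Corollary VI.1.** *Let $d\ge2$ and $a\ge-1/2$. If both densities are comparable to $(1-|x|)^a$ on the unit ball and vanish outside it, then*

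$$s\asymp_{\mathbb P}\bar s\asymp_{\mathbb P}\left(\frac n{\log n}\right)^{d/(d+2a+1)}.$$

*For $a=-1/2$ this also holds when $d=1$.*

The case $a=-1/2$ attains the ceiling of Corollary IV.5 in every dimension.

Uniform data correspond to $a=0$ and have exponent $d/(d+1)$. For them, Theorem IV.7 and formula (15) below bound the weight of a survivor $y$ by $C\rho_n^d(\rho_n+\sqrt{1-|y|})$. Survivors near the boundary therefore have small weights, although the density is constant. This matters when the least weighted prototypes are read as criticisms, as proposed in [1].

### B. Gaussian data

**Theorem VI.2.** *Let $P$ and $Q$ be non-degenerate Gaussian laws, possibly different, and let $n_1\le n^{O(1)}$. Then w.h.p.*

$$c(\log n)^d\le s\le\bar s\le(\log n)^{3d}.$$

## VII. Discussion

For the Gaussian kernel and independent samples, the sign constraint of [1] imposes a budget of its own. When that budget is polynomially large and the data are bounded, it equals, up to constants, the number of target moments that the source can reproduce. For doubling distributions on convex bodies this number is set by one covering radius.

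Two gaps remain. The bounds in Theorem IV.4 differ by a factor of up to $(\log n/\log\log n)^d$ when $D=n^{o(1)}$, and the exponent in Theorem VI.2 is only located between $d$ and $3d$. Our results also concern exact optimizers with fixed dimension and width. They do not describe high-dimensional data at moderate sample sizes, or solvers that stop at a tolerance above $\varepsilon$. Kernels of finite smoothness and the stopping time of ProtoDash are natural next questions.

## Appendix

### A. Proof of Lemma IV.1

*Step 1: thin sets contain few points.* Let $v_M=\dim\Pi_M$. Call $\{x\in U:|\varphi(x)|\le\delta\}$ an $M$-set if $\varphi\in\Pi_M$ has rational coefficients and $\delta$ is rational. We claim that w.h.p., for all $M\ge1$, every $M$-set of $Q$-measure at most $n^{-3}$ contains fewer than $5v_M$ source points.

Fix $M$ and draw $n^2$ further points from $Q$. If a violating set exists, it misses all the new points with probability at least $1/2$. Now condition on the unordered set of all $n+n^2$ points. An $M$-set is cut out of $U$ by two inequalities from $\Pi_M$. By Sauer's lemma, the $M$-sets have at most $(n+n^2+1)^{2v_M}\le(n+1)^{4v_M}$ traces on these points. A given trace with at least $5v_M$ points consists only of source points with probability at most $(n+1)^{-5v_M}$. So a violation has probability at most $2(n+1)^{-v_M}$. The sum over $M$ is at most $2/n^2$.

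*Step 2: the set where $u$ is tiny is thin.* Choose $x_0\in U$ with $|u(x_0)|\ge N^{-N}$. For a real unit vector $v$, put $h(t)=u(x_0+tv)$. Then $|h|\le e^{4N}$ on $|t|\le\sqrt N$. Let $t_1,\dots,t_J$ be the zeros of $h$ in $|t|\le N^{1/3}$, with multiplicity. Jensen's formula gives $\frac J6\log N\le4N+N\log N$, so $J\le CN$.

Write $h(t)=\chi(t)\prod_i(t-t_i)$. For large $N_0$ each linear factor has modulus at least $1$ on $|t|=\sqrt N$, so $|\chi|\le e^{4N}$ on that disc. Also $|\chi(0)|\ge N^{-N-J/3}$. The function $4N-\log|\chi|$ is non-negative and harmonic on $|t|<N^{1/3}$. Since $2R\le N^{1/3}/2$, Harnack's inequality gives

$$|\chi(t)|\ge N^{-CN}\ge n^{-CN}\qquad(|t|\le2R).$$

Fix a constant $\beta$. For real $t\in[0,2R]$ at distance at least $n^{-\beta}$ from all $t_i$, we obtain $|h(t)|\ge n^{-C_2N}=:3\delta$, where the integer $C_2$ depends on $\beta$. The excluded $t$ have measure at most $2Jn^{-\beta}$. Polar coordinates about $x_0$ give

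$$|\{x\in U:|u(x)|\le2\delta\}|\le CR^{d-1}Nn^{-\beta}\le Cn^{d-\beta}.$$

Hölder's inequality gives $Q(E)\le C|E|^{1-1/b}$ for every $E$. We choose $\beta$ so that this set has $Q$-measure at most $n^{-3}$.

*Step 3: truncation.* Put $H=N\log n$ and $M=\lceil C_3H/\log H\rceil$. Since $R^2\le\sqrt H$, we have $e^2R^2/M\le H^{-1/5}$ for large $n$. By (3), for large $C_3$,

$$\|u-u_M\|_U\le2e^{-C_3H/10}\le\delta/2.$$

Choose a rational $\varphi\in\Pi_M$ with $\|u-\varphi\|_U\le\delta$. The $M$-set $\{x\in U:|\varphi|\le\delta\}$ contains all zeros of $u$ in $U$, and it lies in the thin set of Step 2. By Step 1 it contains fewer than $5v_M\le CM^d$ source points. ∎

### B. Proof of Lemma IV.2

Take $\psi=\psi_{x,N}$ with $N=\lceil C/t\rceil$. By (7), a large $C$ ensures that $\psi\le1/2$ wherever $\rho(x,\cdot)\ge t$. Also $\psi\le C'W_{x,t}$. By (6), $\psi\ge3/4$ on $B(x,\kappa t)$ for some $\kappa$ depending only on $\Omega$.

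For $j\ge1$ let $\varphi=(\psi-\frac12)\psi^j$. Then $\varphi\le0$ on the source. Moreover $\varphi\ge\frac14(\frac34)^j$ on $B(x,\kappa t)$, and $\varphi\ge-2^{-j}\psi$ throughout $\Omega$. Hence

$$\hat P(\varphi)\ge\left[\tfrac14(\tfrac34)^j-C'A2^{-j}\right]\hat P(B(x,\kappa t)).$$

The last factor is positive by hypothesis, because $W_{x,t}>0$. The bracket is positive for some $j$ depending only on $C'A$. By (2), $D\le(j+1)N$. ∎

### C. Proof of Lemma IV.3

Take $\Omega=2U$ and $\gamma=d+1$. On $U$, which carries both laws, $\rho$ is comparable to the Euclidean distance. By Lebesgue's differentiation theorem there is $E\subset U$ with $|E|>0$ such that, for all $x\in E$,

$$P(B(x,t))\ge ct^d\quad(t\le1),\qquad P(B(x,t))+Q(B(x,t))\le Ct^d\quad(t>0).$$

Let $t=(\beta\log n/n)^{1/d}$ with $\beta$ small. There are at least $ct^{-d}\ge\sqrt n$ disjoint balls $B(x,t)$ centred in $E$. By (8), one of them contains no source point w.h.p. Choose its centre $x$ using the source alone.

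Summing over dyadic annuli gives $P(W_{x,t})\le Ct^d$, and we have $P(B(x,\kappa t))\ge ct^d$. Both integrands take values in $[0,1]$, and $n_1t^d\to\infty$. By Chebyshev's inequality, $\hat P$ satisfies both bounds w.h.p., with other constants. Lemma IV.2 gives $D\le C/t$.

For (9), choose $\beta'>0$ so that $|F|<\beta'$ implies $P(F)\le1/4$. For $0\ne\varphi\in\Pi_M$, inequality (5) shows that

$$F_\varphi=\{x\in U:|\varphi(x)|\le(8d|U|/\beta')^{-M}\|\varphi\|_U\}$$

has Lebesgue measure below $\beta'$. For $1\le M\le C/t$ these sets belong to one class of VC dimension $O(n/\log n)=o(n_1)$. By the Vapnik–Chervonenkis inequality [18], w.h.p. they all satisfy $\hat P(F_\varphi)\le1/2$. Integrating $\varphi^2$ outside $F_\varphi$ gives (9). ∎

### D. Proof of Theorem IV.4

We work on the events of Lemmas IV.1 and IV.3.

*Upper bound on $\varepsilon$.* Some probability measure $\nu'$ on the source agrees with $\hat P$ on $\Pi_{D-1}$. If $D\ge4R^2$, then (3) gives

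$$|(\hat P-\nu')(u)|\le4(e^2R^2/D)^{D/2}$$

for all $u$ in the unit ball of $\mathcal K$. Since $\nu$ is optimal, $\varepsilon\le(C/D)^{D/2}$. For smaller $D$ this follows from $\varepsilon\le1$.

*A small MMD gives accurate moments.* We claim that for every integer $N$ above a constant,

$$\varepsilon\le N^{-2N}\ \Longrightarrow\ |(\hat P-\nu)(\varphi)|\le(C/N)^{N/2}\|\varphi\|_U\quad\text{for all }\varphi\in\Pi_N.\tag{10}$$

By (1), the kernel mean of $\nu$ is orthogonal to $g$, so its norm is at most $1$. Since $k\ge e^{-2R^2}$ on $U\times U$, the mass of $\nu$ is at most $e^{R^2}$.

Let $E_N$ be the Taylor polynomial of $1/G$ of degree below $N$, so that $0\le E_N\le e^{R^2/2}$ on $U$. Put $h=G\varphi E_N$. By (3), and by (4) with $r=1$,

$$\|\varphi-h\|_U\le(C/N)^{N/2}\|\varphi\|_U,\qquad\|h\|_{\mathcal K}\le(CN)^N\|\varphi\|_U.$$

As $|(\hat P-\nu)(h)|=|\langle g,h\rangle|\le\varepsilon\|h\|_{\mathcal K}$, the claim follows.

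*Lower bound on $\varepsilon$.* Let $N=AD$, where the integer constant $A\ge2$ is so large that (10) applies and $(C/N)^{N/2}\le\frac14C_1^{-D}$. Suppose that $\varepsilon\le N^{-2N}$. By (9) and (10),

$$\nu(\varphi^2)\ge\tfrac34C_1^{-D}\|\varphi\|_U^2\qquad(\varphi\in\Pi_D).$$

Thus $\nu$ defines an inner product on $\Pi_D$, and there is $u\in\Pi_D$ with

$$\nu(u\varphi)=(\hat P-\nu)(\varphi)\qquad(\varphi\in\Pi_D).$$

Taking $\varphi=u$ and using (10) gives $\|u\|_U\le1/3$. So $(1+u)\nu$ is a non-negative measure on the source that agrees with $\hat P$ on $\Pi_D$. This contradicts the definition of $D$. Hence $\varepsilon>(AD)^{-2AD}$.

*Upper bound on $\bar s$.* For any $L$, the function $u=g_L/\varepsilon_L$ belongs to $\mathcal E$. By (1), it vanishes on $\operatorname{supp}\nu_L$ and satisfies $\|u\|_U\ge\hat P(u)=\varepsilon_L\ge\varepsilon$. Apply Lemma IV.1 with $N=\lceil\max(2AD,N_0,R^4)\rceil$. Here $\varepsilon\ge N^{-N}$ and $D\le N\le CD\le n$ for large $n$.

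*Lower bound on $s$.* Since every $\mu_j$ is positive, $s\ge1$. Let $M\ge1$ be least with $\dim\Pi_M>s$. Then $s\ge\dim\Pi_{M-1}\ge M^d/d!$, so it suffices to show $M\ge cD$. We may assume $M<D$.

Choose $\varphi\in\Pi_M$ that vanishes on $\operatorname{supp}\nu$ and has $\|\varphi\|_U=1$. By (9) and (4),

$$e^{-R^2/2}C_1^{-M}\le\hat P(G\varphi^2)=\langle g,G\varphi^2\rangle\le(C/D)^{D/2}(CM)^M.$$

Therefore $M\log(CD)\ge\frac D2\log(D/C)$. This gives $M\ge cD$ when $D$ exceeds a constant, and otherwise $M\ge1$ suffices. ∎

### E. Proof of Corollary IV.5

The function $x/\log x$ increases for $x\ge e$. Inserting $D\le C(n/\log n)^{1/d}$ in Theorem IV.4 gives the first claim.

If $P(\operatorname{supp}Q)<1$, then for small $\beta>0$ the continuous function $\operatorname{dist}(\cdot,\operatorname{supp}Q)-\beta$ equals $-\beta$ on $\operatorname{supp}Q$ and has positive $P$-integral. A close polynomial approximation on $U$ is still negative there and still has positive integral. By the law of large numbers and (2), $D\le C$ w.h.p. Now apply Theorem IV.4. ∎

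### F. Proof of Theorem IV.6

Fix a small $\eta>0$. Constants may now depend on $\eta$. There are $\alpha,\gamma_0>0$ such that, for $\lambda\ge1$,

$$V(x,\lambda t)\le C\lambda^{\gamma_0}V(x,t),\qquad V(x,\lambda t)\ge c\lambda^\alpha V(x,t)\ \text{ if }\lambda t\le1.\tag{11}$$

The first inequality is iterated doubling. For the second, let $t$ be small. By connectedness some $z$ has $\rho(x,z)=2t$. The ball $B(z,t/2)$ lies in $B(x,3t)\setminus B(x,t)$ and has mass at least $cV(x,t)$. So $V(x,3t)\ge(1+c)V(x,t)$, which we iterate.

Take $\gamma=\gamma_0+1$. Summing over dyadic annuli gives $P(W_{x,t})\le CV(x,t)$. Also $V(x,t)\ge ct^{\gamma_0}$ for $t\le1$. A union bound over a maximal $t$-separated set then shows that

$$\rho_n\le C(\log n/n)^{1/\gamma_0}\quad\text{w.h.p.}\tag{12}$$

*Step 1: $D\le C/\rho_n$.* By (11), there are a deterministic $\tau\to0$ and a point $x_0$ such that $V(x,\tau)\ge1/n$ for all $x$ and $V(x_0,\tau)\le C/n$. Put $T=\lambda_0\tau$, with the constant $\lambda_0$ so large that $n_1P(B(x,\kappa T))\ge4/\eta$ for all $x$. For any fixed $x$ and $t\ge T$, the inequalities of Chebyshev and Markov give, with probability at least $1-2\eta$,

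$$\hat P(B(x,\kappa t))\ge cV(x,t),\qquad\hat P(W_{x,t})\le CV(x,t).\tag{13}$$

If $T\le\rho_n\le1$, condition on the source. Use (13) with $t=\rho_n$ and a point $x$ attaining $\rho_n$. Lemma IV.2 gives $D\le C/\rho_n$.

To cover the case $\rho_n<T$, we show that $D\le C/T$ with probability at least $1-3\eta$. By (11), there is a constant $\beta\in(0,1)$ such that $t=\beta T$ satisfies $V(x,t)\le\eta/n$ for all $x\in B(x_0,T)$. By doubling, $B(x_0,T)$ is covered by boundedly many balls $B(x,\kappa t)$ centred in it. Choose one of largest $\hat P$-mass. This choice uses only the target, so $B(x,t)$ contains no source point with probability at least $1-\eta$. If (13) holds at $(x_0,T)$, then

$$\hat P(W_{x,t})\le2^\gamma\hat P(W_{x_0,T})\le C\hat P(B(x_0,T))\le C'\hat P(B(x,\kappa t)).$$

Lemma IV.2 gives $D\le C/T$.

*Step 2: the target is regular above the scale $\rho_n$.* We show that for some constant $\Lambda$, with probability at least $1-3\eta$,

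$$cV(x,t)\le\hat P(B(x,t))\le CV(x,t)\qquad(x\in\Omega,\ t\ge\Lambda\rho_n).\tag{14}$$

Let $r>0$ satisfy $\Pr(\rho_n<r)\le\eta\le\Pr(\rho_n\le r)$. By (12), $r\to0$. Take a maximal $3r$-separated set $\{x_i\}$, and put $q_i=V(x_i,r)$ and $e_i=(1-q_i)^n$. For large $n$, (11) gives $q_i\le1/2$, so $e_i\ge e^{-2nq_i}$.

If $\rho_n\le r$, each of the disjoint balls $B(x_i,r)$ meets the source. So (8) gives $\prod_i(1-e_i)\ge\eta$. It follows that $\sum_ie_i\le\log(1/\eta)$ and $e_i\le1-\eta$. Hence $\sum_ie_i^j\le\eta$ for an integer $j$ depending only on $\eta$.

By (11), choose a constant $\lambda\ge3$ with $n_1P(B(x_i,\lambda r))\ge16jnq_i$ for all $i$. By Chernoff's bounds, $\hat P$ and $P$ agree within a factor $2$ on all the balls $B(x_i,\lambda r)$, except with probability

$$2\sum_ie^{-2jnq_i}\le2\sum_ie_i^j\le2\eta.$$

These balls have bounded overlap, by doubling. Let $t\ge4\lambda r$. Those centred in $B(x,t+3r)$ cover $B(x,t)$ and lie in $B(x,2t)$. Those centred in $B(x,t-\lambda r)$ lie in $B(x,t)$ and cover $B(x,t/2)$. This proves both bounds for $t\ge4\lambda r$. Since $r\le\rho_n$ with probability at least $1-\eta$, we get (14).

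*Step 3: $D\ge c/\rho_n$.* Assume (14). Let $\varphi\in\Pi_N$ with $N=\lfloor c_1/\rho_n\rfloor$, where $c_1$ is a small constant. Put $t=1/N$ and

$$\varphi^*(x)=\max_{y\in\Omega}|\varphi(y)|W_{x,t}(y).$$

With $\psi=\psi_{x,N}$, we have $\max_\Omega|\varphi\psi|\le C\varphi^*(x)$ by (7). Write

$$\varphi(y)-\varphi(x)=(\varphi\psi)(y)-(\varphi\psi)(x)+\varphi(y)(\psi(x)-\psi(y)).$$

Applying (6) to $\varphi\psi$ and to $\psi$ gives the oscillation bound

$$|\varphi(y)-\varphi(x)|\le CN\rho(x,y)\varphi^*(x)\qquad\text{if }\rho(x,y)\le t.$$

Fix $\theta\in(0,1)$ with $C\theta\le1/2$, and take $c_1$ so small that $\theta t\ge\Lambda\rho_n$. Averaging the oscillation bound over $B(y,\theta t)$ gives

$$|\varphi(y)|\le\frac1{\hat P(B(y,\theta t))}\int_{B(y,\theta t)}|\varphi|\,d\hat P+\tfrac12\varphi^*(y).$$

The triangle inequality gives $W_{x,t}(y)\varphi^*(y)\le\varphi^*(x)$. For $z\in B(y,\theta t)$ we have $W_{x,t}(y)\le2^\gamma W_{x,t}(z)$, and also $\hat P(B(y,\theta t))\ge cV(z,t)$ by (14) and doubling. Multiplying by $W_{x,t}(y)$ and maximizing over $y$ therefore yields

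$$\varphi^*(x)\le C\int|\varphi(z)|\frac{W_{z,t}(x)}{V(z,t)}\,d\hat P(z).$$

By (14), $\hat P(W_{z,t})\le CV(z,t)$. Integrating in $x$ gives $\hat P(\varphi^*)\le C\hat P(|\varphi|)$, with $C$ independent of $c_1$.

Now suppose that $\varphi\le0$ on the source. Every $x$ is within $\rho_n$ of a source point, so the oscillation bound gives $\varphi^+\le Cc_1\varphi^*$. For small $c_1$ this implies $\hat P(\varphi^+)\le\frac12\hat P(|\varphi|)$, that is, $\hat P(\varphi)\le0$. By (2), $D>N$.

Since $\eta$ is arbitrary, $D\asymp_{\mathbb P}\rho_n^{-1}$. By (12) and Lemma IV.3, $n^c\le D\le n$ w.h.p. The remaining claims follow from Theorem IV.4. ∎

### G. Proof of Theorem IV.7

We work on the events of the preceding proof and of Theorem IV.4, with $\eta$ reduced by a constant factor. Put $N=\lfloor D/5\rfloor$. For large $n$ we have $\varepsilon\le(C/D)^{D/2}\le N^{-2N}$, so (10) applies.

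Let $\Lambda'\rho_n\le t\le1$ with $\Lambda'$ a large constant, and let $\psi=\psi_{x,\lceil1/t\rceil}$. Then $\psi\in\Pi_N$. By (6), $\psi\ge1/2$ on $B(x,ct)$. Together with (7) and (14), this shows that $\hat P(\psi)$ is comparable to $V(x,t)$.

By (5), $\|\psi\|_U\le C^N$. So (10) gives $|(\hat P-\nu)(\psi)|\le(C/N)^{N/2}$. This is negligible against $V(x,t)\ge cN^{-\gamma_0}$. Hence

$$cV(x,t)\le\nu(\psi)\le CV(x,t).$$

The right inequality gives $\nu(B(x,ct))\le CV(x,t)$. By doubling, and since $\nu$ has bounded mass, the asserted upper bound holds at all radii above $C\rho_n$.

Using that bound and (7), the contribution to $\nu(\psi)$ from outside $B(x,\lambda t)$ is at most

$$CV(x,t)\sum_{i\ge0}(2^i\lambda)^{\gamma_0}e^{-c\sqrt{2^i\lambda}}.$$

For a large constant $\lambda$ this is at most $\nu(\psi)/2$. As $\psi\le C$, we get $\nu(B(x,\lambda t))\ge cV(x,t)$. Doubling gives the asserted lower bound.

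The bound on single weights follows by taking $x=y_j$. Finally, every ball of radius $C\rho_n$ meets $S$. Applying (6) at a maximum point of $|\varphi|$ gives the mesh inequality, and Theorem IV.6 bounds $|S|$. ∎

### H. Proof of Corollary VI.1

Lift $x$ to the point $\tilde x=(x,\sqrt{1-|x|^2})$ of the upper hemisphere. Then $z_v(x)=|\tilde x-(v,0)|^2/2$, so $\rho(x,y)\le|\tilde x-\tilde y|$.

Conversely, taking $v$ parallel to $x-y$ gives $|x-y|\le2\sqrt2\,\rho(x,y)$. The function $\sqrt{1-|x|}=\min_v\sqrt{z_v(x)}$ is $1$-Lipschitz for $\rho$. It follows that $\rho(x,y)$ is comparable to $|\tilde x-\tilde y|$.

The lift of $Q$ has surface density comparable to $\tilde x_{d+1}^{2a+1}$. Hence, up to constant factors,

$$V(x,t)\asymp t^d\big(t+\sqrt{1-|x|}\big)^{2a+1}\qquad(t\le1).\tag{15}$$

The density of $Q$ is in $L^{3/2}$, so (B) holds.

Every ball has mass at least $ct^{d+2a+1}$. The argument for (12) gives $\rho_n\le C(\log n/n)^{1/(d+2a+1)}$ w.h.p. There are also at least $c/t$ disjoint balls of radius $t$ and mass at most $Ct^{d+2a+1}$. Their centres can be taken on the boundary if $d\ge2$, and anywhere if $a=-1/2$. By (8), the matching lower bound on $\rho_n$ holds w.h.p. Now apply Theorem IV.6. ∎

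### I. Proof of Theorem VI.2

*Upper bound.* With $R=C\sqrt{\log n}$, both samples lie in $U$ w.h.p. Let $\xi>\xi'$ be the two largest first coordinates in the target. Given $\xi'$, the variable $\xi$ is a Gaussian conditioned to exceed $\xi'$, and its density is at most $C(1+|\xi'|)$. So $\xi-\xi'\ge1/\log n$ w.h.p. By independence, w.h.p. no source point has first coordinate within $n^{-2}$ of $\xi$.

Let $T_M$ be the Chebyshev polynomial of degree $M=\lceil(\log n)^{1.8}\rceil$, and put

$$\varphi(x)=\big(n^{-4}-(x_1-\xi)^2\big)\,T_M\!\left(1+\frac{x_1-\xi+1/\log n}{R}\right)^2.$$

Then $\varphi\le0$ on the source. At every target point except the extreme one, the argument of $T_M$ lies in $[-1,1]$, so $G\varphi\ge-4R^2$. At the extreme point, the value of $T_M$ is at least

$$\tfrac12\exp\big(M/\sqrt{R\log n}\big)\ge\tfrac12\exp\big(c(\log n)^{1.05}\big).$$

This exceeds every fixed power of $n$, while $G\ge n^{-C}$ on $U$ and $n_1\le n^{O(1)}$. So for large $n$,

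$$\langle g,G\varphi\rangle\ge\hat P(G\varphi)\ge1.$$

On the unit ball $|\varphi|\le C^MR^2$, so (4) gives $\|G\varphi\|_{\mathcal K}\le e^{CM\log M}$. Hence $\varepsilon\ge e^{-CM\log M}\ge N^{-N}$ for $N=\lceil R^4\rceil$. Apply Lemma IV.1 to $g_L/\varepsilon_L$, as in Appendix D. For large $n$ it gives

$$\bar s\le C\big((\log n)^3/\log\log n\big)^d\le(\log n)^{3d}.$$

*Lower bound.* Let $r=dP/dQ$, and consider the weights $n^{-1}r(y_j)\mathbf 1\{r(y_j)\le n^{1/4}\}$. Their kernel mean has variance at most $n^{-1/2}$. As an estimate of the kernel mean of $P$, its bias has norm at most $P(r>n^{1/4})$. This is at most $n^{-c}$, because $\log r$ is a polynomial of degree at most two. The kernel mean of $\hat P$ has variance at most $1/n_1$. By the optimality of $\nu$ and the triangle inequality, w.h.p.

$$|(P-\nu)(h)|\le n^{-c'}\|h\|_{\mathcal K}\qquad(h\in\mathcal K).$$

Let $M\ge1$ be least with $\dim\Pi_M>s$. Choose $\varphi\in\Pi_M$ that vanishes on $\operatorname{supp}\nu$ and has maximum modulus $1$ on the ball of radius $\sqrt{2M}$. By (4), $\|G\varphi^2\|_{\mathcal K}\le C^M$. By (5), $|\varphi|\ge C^{-M}$ on at least half of that ball. Both $G$ and the density of $P$ are at least $C^{-M}$ there. Hence

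$$C^{-M}\le P(G\varphi^2)\le n^{-c'}C^M.$$

It follows that $M\ge c\log n$, and so $s\ge M^d/d!\ge c(\log n)^d$. ∎
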